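# THE CONVERSION THEOREM FOR CERTIFIED UNLEARNING: A SHORT PROOF, A CORRECTION, AND A SHARP CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Conversion Theorem of Anonymous (2026) bounds the stability of a learner by the stability of a certified unlearner. It has an expected-loss part, a Wasserstein part, and a Kullback–Leibler (KL) part. We prove the first two at full strength in a few lines.

The third part cannot be proved as printed, because it is false: for every $\epsilon>0$ and every sample size we give a counterexample to $\tau\le e^\epsilon\Delta+\epsilon(1+\tanh(\epsilon/2))$. We prove this inequality with an explicit extra term of size at most $\epsilon/e$, by checking one convex function at the four corners of a rectangle. For $\epsilon\le1/5$, no smaller extra term is possible. The same argument gives the printed inequality unchanged when $\epsilon\le1$ and $\Delta\le1/128$.

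## 1 INTRODUCTION

A differentially private learner is stable, and a stable learner generalizes (Bousquet & Elisseeff, 2002; Wang et al., 2016). Anonymous (2026), called *the source paper* below, shows that a deletion procedure can take over the role of privacy. Certified unlearning (Guo et al., 2019) makes each unlearned model close in law to a retrained model. If the unlearned models are also close to one another, then so are the retrained models. The Conversion Theorem (Theorem 1 of the source paper, restated there as Theorem I.2) quantifies this for three notions of closeness.

The difficult case is KL divergence, which has no triangle inequality. The source proof splits the divergence into three terms. It bounds one by a two-point extremal problem and another by separating positive and negative parts. That last step contains a sign error.

**Question.** What is the correct Conversion Theorem, and how little is needed to prove it?

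Our starting point is that both KL stability parameters average over an exchangeable pair of datasets. We may therefore replace KL by its symmetrization, whose integrand is nonnegative, convex, and homogeneous. The certificate confines the two retrained densities to a rectangle, and by convexity only its corners matter. Two corners are immediate, and the other two are mirror images.

The paper makes three contributions.

1. We give a short proof of the Conversion Theorem, with parts (i) and (ii) at full strength and part (iii) corrected (Theorem 1). No lemma of the source paper is used.
2. We refute the printed part (iii) for every $\epsilon>0$, and show that our correction is optimal for $\epsilon\le1/5$ (Proposition 1).
3. We recover the printed part (iii) for $\epsilon\le1$ and small $\Delta$ (Proposition 2).

## 2 PRELIMINARIES

We work in the setting of the source paper. Appendix A discusses earlier work, and Appendices B and C contain all proofs.

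### 2.1 NOTATIONS

**Basic notations.** The parameter set $\Theta\subseteq\mathbf R^d$ is closed and convex with diameter $D$, and $\mathcal W_p$ is the $p$-Wasserstein distance, $p\ge1$. For a loss $\mathcal L$ and a law $\mu$ on $\Theta$, write $\mathcal L(\mu,z):=\int\mathcal L(\theta,z)\,\mu(d\theta)$. Expected losses are assumed finite. Set

$$
k:=e^\epsilon,\qquad C_{\epsilon,\delta}:=\delta+(1-\delta)\tanh\frac\epsilon2=\frac{k-1+2\delta}{k+1},\qquad B_\epsilon:=\epsilon\Big(1+\tanh\frac\epsilon2\Big)=\frac{2\epsilon k}{k+1}.
$$

The correction term is $\kappa_0:=0$ and, for $\epsilon>0$,

$$
\kappa_\epsilon:=(1-k^{-1})\,e^{-1-s},\qquad\text{where } s:=\frac{2\epsilon}{k^2-1}\in(0,1).
$$

Thus $\kappa_\epsilon\le\min\{\epsilon,1\}/e$, and $\kappa_\epsilon\sim\epsilon/e^2$ as $\epsilon\to0$.

**Datasets.** Let $N=n+1$ and $\mathcal D_N=(z_1,\dots,z_N)$. The dataset $\mathcal D_N^{-i}$ omits $z_i$, and $\mathcal D_n^{(i)}$ replaces $z_i$ by $z_i'$. Records are i.i.d. inside expectations and arbitrary inside suprema.

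**Algorithms.** The learner is permutation invariant, and $\mathcal A(S)$ is its output law on $S$. The unlearner receives the trained model and a forget set $F$. As in the source paper, it also has access to the dataset $\mathcal D$. Its output law is $\mathcal U(\mathcal D,F)$. For single deletions, put

$$
\mu_i:=\mathcal A(\mathcal D_N^{-i}),\qquad P_i:=\mathcal U(\mathcal D_N,\{z_i\}),\qquad r_p:=\sup_{\mathcal D_N,i}\mathcal W_p(\mu_i,P_i).
$$

The average losses on the deleted record are $R^{\rm un}:=\frac1N\sum_i\mathcal L(P_i,z_i)$ and $R^{\rm fg}:=\frac1N\sum_i\mathcal L(\mu_i,z_i)$.

### 2.2 DEFINITIONS

**Definition 1** (Certificates)**.** Let $\epsilon\ge0$ and $\delta\in[0,1/2]$. Laws $\mu,P$ are *$(\epsilon,\delta)$-close* if $\mu(O)\le kP(O)+\delta$ and $P(O)\le k\mu(O)+\delta$ for all Borel $O$. The unlearner is *$(\epsilon,\delta)$-CU* if $\mathcal A(\mathcal D\setminus F)$ and $\mathcal U(\mathcal D,F)$ are $(\epsilon,\delta)$-close for all $\mathcal D$ and $F$. It is *$\epsilon$-PCU* if this holds with $\delta=0$, that is, if the two laws have density ratio in $[k^{-1},k]$.

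**Definition 2** (Stability parameters)**.** The learner parameter $\tau$ and the unlearner parameter $\Delta$ have three versions. Each is the least constant allowed by the corresponding definition in the source paper.

*Expected loss.*

$$
\tau:=\Big|\frac1n\sum_i\mathbb E\big[\mathcal L(\mathcal A(\mathcal D_n^{(i)}),z_i')-\mathcal L(\mathcal A(\mathcal D_n),z_i')\big]\Big|,\qquad
\Delta:=\frac1{N(N-1)}\sum_{i\ne j}\Big|\mathbb E\big[\mathcal L(P_i,z_j)-\mathcal L(P_j,z_j)\big]\Big|.
$$

*Wasserstein.*

$$
\tau:=\sup_{\mathcal D_n,i,z_i'}\mathcal W_p\big(\mathcal A(\mathcal D_n),\mathcal A(\mathcal D_n^{(i)})\big),\qquad \Delta:=\sup_{\mathcal D_N,\,i\ne j}\mathcal W_p(P_i,P_j).
$$

*KL.* Shuffle an i.i.d. sample $\mathcal D_{2n}$ uniformly and cut it into halves $S,S'$. These are independent samples of size $n$. Put

$$
\mu:=\mathcal A(S),\qquad \nu:=\mathcal A(S'),\qquad P:=\mathcal U(\mathcal D_{2n},S'),\qquad Q:=\mathcal U(\mathcal D_{2n},S),\tag{1}
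$$

and set $\tau:=\mathbb E\,KL(\mu\|\nu)$ and $\Delta:=\mathbb E\,KL(P\|Q)$.

## 3 FROM A STABLE UNLEARNER TO A STABLE LEARNER

### 3.1 A Certificate Transfers All Three Kinds of Stability

**Theorem 1** (Conversion Theorem, with part (iii) corrected)**.** *Let $\mathcal U$ be $(\epsilon,\delta)$-CU for $\mathcal A$ on single deletions.*

***(i)*** *For the expected-loss parameters, if $|\mathcal L|\le\rho$, then $\tau\le\Delta+4\rho C_{\epsilon,\delta}$. If instead $\mathcal L\ge0$ and $\mathcal U$ is $\epsilon$-PCU, then*

$$
\tau\le e^\epsilon\Delta+2\sinh(\epsilon)\,\mathbb E[R^{\rm un}].\tag{2}
$$

***(ii)*** *For the Wasserstein parameters, $\tau\le\Delta+2r_p$. If $D<\infty$, then also $\Delta+2r_p\le\Delta+2DC_{\epsilon,\delta}^{1/p}$.*

***(iii)*** *For the KL parameters, if $\mathcal U$ is $\epsilon$-PCU, then*

$$
\tau\le e^\epsilon\Delta+\epsilon\big(1+\tanh(\epsilon/2)\big)+\kappa_\epsilon.\tag{3}
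$$

Inequality (2) slightly strengthens the source statement, which has $\mathbb E[R^{\rm un}\vee R^{\rm fg}]$ on the right. Part (ii) is unchanged. It also covers the $\ell_p$ model-stability variant in the source's restatement, since the $L^p$ distance under any coupling bounds $\mathcal W_p$. Part (iii) differs from the source statement only by $\kappa_\epsilon$.

### 3.2 A Coupling, an Interval, and a Rectangle Suffice

A CU certificate lets us couple the unlearned and retrained models so that they differ with probability at most $C_{\epsilon,\delta}$. With the triangle inequality, this gives part (ii) and the first bound in part (i). A PCU certificate places the learner's expected training loss and expected test loss in one interval, and (2) bounds the length of that interval. For part (iii), it places the pair of retrained densities in a rectangle. The only nontrivial corner of that rectangle is handled by $\ln u\le u/e$.

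## 4 WHEN THE PRINTED KL BOUND FAILS AND WHEN IT HOLDS

The source paper asserts

$$
\tau\le e^\epsilon\Delta+B_\epsilon.\tag{4}
$$

The error is in the proof of its Lemma I.2(ii). With $f=\ln(dP/dQ)$, the identity needed there is

$$
k\int f_+\,dP-k^{-1}\int f_-\,dP=k\,KL(P\|Q)+(k-k^{-1})\int f_-\,dP.
$$

The source writes the last coefficient with the opposite sign and discards the term. No other argument can establish (4), even one that uses the averaging over i.i.d. datasets.

**Proposition 1** (The correction is necessary)**.** *Fix $n\ge1$.*

*(a) For every $\epsilon>0$, some permutation-invariant learner has an $\epsilon$-PCU unlearner that violates (4).*

*(b) For $0<\epsilon\le1/5$, the supremum of $\tau-e^\epsilon\Delta$ over all instances of Theorem 1(iii) with $\Delta<\infty$ equals $B_\epsilon+\kappa_\epsilon$.*

We do not claim that $\kappa_\epsilon$ is optimal for larger $\epsilon$. The correction can be dropped when the unlearner is sufficiently stable.

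**Proposition 2** (The printed bound for small $\Delta$)**.** *Under the hypotheses of Theorem 1(iii), inequality (4) holds whenever $\epsilon\le1$ and $\Delta\le1/128$.*

The source paper applies (4) in its Theorem N.5, with a bound on $\Delta$ that tends to zero. For $\epsilon\le1$, that use of (4) is therefore valid for all large $n$.

## 5 CONCLUSION

The expected-loss and Wasserstein conversions hold as stated and have proofs of a few lines. The KL conversion needs an extra term, which a four-corner check identifies exactly for small $\epsilon$. Its qualitative form $\tau\le e^\epsilon\Delta+O(\epsilon)$ is unaffected.

## A RELATED WORK AND IMPORTED IDEAS

**(a) Conversion from unlearning to stability.** The theorem, its definitions, and the idea of comparing two retrained laws through two unlearned laws belong to the source paper. We know of no other proof. Our arguments for part (ii) and the bounded-loss half of part (i) are its triangle-inequality arguments in compressed form, and we claim no new idea there. The simplifications are the interval argument for (2) and the single pointwise inequality that replaces its three-term KL decomposition.

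**(b) Differential privacy.** Lemma B.1 is known. Its total-variation bound follows from the hypothesis-testing description of privacy (Kairouz et al., 2015), and the proof by adding two inequalities appears in Kulynych et al. (2022). Its coupling is the classical maximal coupling. The closest precedent for Lemma B.2 is Kairouz et al. (2016), who maximize convex homogeneous utilities at corners of a privacy constraint. They optimize over one private channel, whereas here two laws are perturbed separately. The unlearner in Appendix C uses only extreme likelihood ratios, as their staircase mechanisms do.

**(c) Divergence inequalities.** Symmetrized KL divergence goes back to Jeffreys (1946), and Aminian et al. (2021) use it to study generalization. Proving a divergence inequality by integrating a pointwise bound is a standard method, developed systematically by Sason & Verdú (2016). We are not aware of an earlier statement of Lemma B.2 or Proposition 1.

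## B PROOF OF THE CONVERSION THEOREM

**Lemma B.1** (Coupling)**.** *If $\mu,P$ are $(\epsilon,\delta)$-close, there are $X\sim\mu$ and $Y\sim P$ with $\Pr[X\ne Y]\le C_{\epsilon,\delta}$.*

*Proof.* For a Borel set $O$, let $v=\mu(O)-P(O)$. Adding $\mu(O)\le kP(O)+\delta$ and $P(O^c)\le k\mu(O^c)+\delta$ gives $1+v\le k(1-v)+2\delta$, so $v\le C_{\epsilon,\delta}$. Hence the common part $\mu\wedge P$ has mass at least $1-C_{\epsilon,\delta}$. Place it on the diagonal and couple the remainders arbitrarily. □

Write $J(\mu,\nu):=KL(\mu\|\nu)+KL(\nu\|\mu)$. For laws with positive densities $a,b$,

$$
J(\mu,\nu)=\int h(a,b),\qquad h(a,b):=(a-b)\ln(a/b).
$$

The function $h$ is nonnegative, symmetric, and homogeneous of degree one. It is convex because its Hessian is $(a+b)\,\xi\xi^\top$ with $\xi=(1/a,-1/b)^\top$.

**Lemma B.2** (Four corners)**.** *Let $\epsilon>0$ and $c:=B_\epsilon+\kappa_\epsilon$. If probability laws satisfy $P/k\le\mu\le kP$ and $Q/k\le\nu\le kQ$, then $J(\mu,\nu)\le kJ(P,Q)+2c$.*

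*Proof.* We may assume $J(P,Q)<\infty$. Then $\mu,\nu,P,Q$ have positive densities $a,b,x,y$ with respect to $P+Q$, and $(a,b)\in[x/k,kx]\times[y/k,ky]$. The lemma is the integral of

$$
h(a,b)\le k\,h(x,y)+\frac{c}{k-1}\big[(ka-x)+(kb-y)\big].\tag{5}
$$

For fixed $x,y$, the left side is convex in $(a,b)$ and the right side is affine. It therefore suffices to check (5) at the corners of the rectangle.

At $(x/k,y/k)$ and $(kx,ky)$, homogeneity gives $h(a,b)\le k\,h(x,y)$, and the bracket is nonnegative.

At $(kx,y/k)$, the last term of (5) equals $c(k+1)x$. With $t=x/y$, expanding $h$ gives

$$
\begin{aligned}
h(kx,y/k)-k\,h(x,y)&=2\epsilon\,(kx-y/k)+(k-k^{-1})\,y\ln t\\
&=(k+1)x\Big[B_\epsilon+(1-k^{-1})\frac{\ln t-s}{t}\Big].
\end{aligned}\tag{6}
$$

The inequality $\ln u\le u/e$ at $u=te^{-s}$ reads $(\ln t-s)/t\le e^{-1-s}$. So (6) is at most $c(k+1)x$. The corner $(x/k,ky)$ is symmetric. □

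*Proof of Theorem 1.* **Part (i).** Let $(i,j)$ be a uniformly random pair of distinct indices, independent of the data, and put

$$
\alpha=\mathbb E\,\mathcal L(\mu_i,z_j),\quad \beta=\mathbb E\,\mathcal L(\mu_j,z_j),\quad \alpha'=\mathbb E\,\mathcal L(P_i,z_j),\quad \beta'=\mathbb E\,\mathcal L(P_j,z_j).
$$

The records are i.i.d. and the learner is permutation invariant. Thus $\alpha$ is its expected loss on a training record and $\beta$ is its expected loss on a fresh record, so $\tau=|\alpha-\beta|$. By definition, $|\alpha'-\beta'|\le\Delta$ and $\beta'=\mathbb E[R^{\rm un}]$.

If $|\mathcal L|\le\rho$, Lemma B.1 bounds both $|\alpha-\alpha'|$ and $|\beta-\beta'|$ by $2\rho C_{\epsilon,\delta}$. This gives the first claim.

If $\mathcal L\ge0$ and $\mathcal U$ is $\epsilon$-PCU, both $\alpha$ and $\beta$ lie in the interval $[k^{-1}(\alpha'\wedge\beta'),\,k(\alpha'\vee\beta')]$. Its length is

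$$
k|\alpha'-\beta'|+(k-k^{-1})(\alpha'\wedge\beta')\le e^\epsilon\Delta+2\sinh(\epsilon)\,\beta'.
$$

**Part (ii).** Append $z_i'$ to $\mathcal D_n$ to form $\mathcal D_N$. Up to order, $\mathcal D_n=\mathcal D_N^{-N}$ and $\mathcal D_n^{(i)}=\mathcal D_N^{-i}$. The triangle inequality for $\mathcal W_p$ (Villani, 2009, Chapter 6) gives

$$
\mathcal W_p(\mu_N,\mu_i)\le\mathcal W_p(\mu_N,P_N)+\mathcal W_p(P_N,P_i)+\mathcal W_p(P_i,\mu_i)\le\Delta+2r_p.
$$

The coupling of Lemma B.1 gives $r_p^p\le D^pC_{\epsilon,\delta}$.

**Part (iii).** If $\epsilon=0$, then $\mu=P$ and $\nu=Q$ in (1), so $\tau=\Delta$. Let $\epsilon>0$. Swapping the two halves preserves the distribution of the split and exchanges $(\mu,P)$ with $(\nu,Q)$. Hence $\mathbb EJ(\mu,\nu)=2\tau$ and $\mathbb EJ(P,Q)=2\Delta$. Taking expectations in Lemma B.2 gives (3). □

## C PROOFS CONCERNING THE PRINTED KL BOUND

*Proof of Proposition 1.* Fix $t\ge6$ and an integer $m\ge2$. Since $kt-1\ge k(t-1)\ge2k\sqrt t$, the quadratic equation

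$$
1+k^2tw^2=(kt-1)w\tag{7}
$$

has a positive root $w$.

*The learner.* Let the records be uniform on $\mathbb Z_m$, and let $\sigma(S)$ be the sum of the records in $S$ modulo $m$. Take $\Theta=[0,1]^m$, with coordinates indexed by $\mathbb Z_m$. On a dataset $S$ of any size, the learner outputs independent bits. The odds $\Pr[\theta_\ell=1]/\Pr[\theta_\ell=0]$ are $k^2tw$ for $\ell=\sigma(S)$ and $w$ for every other $\ell$. This learner is permutation invariant.

Let $i=\sigma(S)$ and $j\ne i$. The events $\theta_i>\theta_j$, $\theta_i<\theta_j$, and $\theta_i=\theta_j$ have probabilities proportional to $k^2tw$, $w$, and $1+k^2tw^2$. By (7), these probabilities are

$$
\frac1Z\Big(kt,\ \frac1k,\ \frac{kt-1}k\Big),\qquad Z:=(k+1)t.
$$

*The unlearner.* Given a retained set $S$ and a forget set $F$, put $i=\sigma(S)$ and $j=\sigma(F)$. If $i=j$, sample from $\mathcal A(S)$. Otherwise sample from $\mathcal A(S)$ reweighted by $1/k$ on $\{\theta_i>\theta_j\}$ and by $k$ elsewhere. The reweighted measure has mass $(t+1+kt-1)/Z=1$. This unlearner is $\epsilon$-PCU for all datasets and all forget sets.

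*The stability parameters.* In (1), the indices $i=\sigma(S)$ and $j=\sigma(S')$ are independent and uniform. If $i=j$, all four laws coincide. If $i\ne j$, their masses multiplied by $Z$ are as follows.

| | $\theta_i>\theta_j$ | $\theta_i<\theta_j$ | $\theta_i=\theta_j$ |
|---|---|---|---|
| $\mu$ | $kt$ | $1/k$ | $(kt-1)/k$ |
| $\nu$ | $1/k$ | $kt$ | $(kt-1)/k$ |
| $P$ | $t$ | $1$ | $kt-1$ |
| $Q$ | $1$ | $t$ | $kt-1$ |

The likelihood ratios among the four laws are constant on each of these events. Therefore $KL(\mu\|\nu)=h(kt,1/k)/Z$ and $KL(P\|Q)=h(t,1)/Z$. Identity (6) with $(x,y)=(t,1)$ gives

$$
\tau-e^\epsilon\Delta=\Big(1-\frac1m\Big)\Big[B_\epsilon+(1-k^{-1})\frac{\ln t-s}{t}\Big].\tag{8}
$$

For (a), take $t=6$. Since $\ln6>1>s$, the right side of (8) exceeds $B_\epsilon$ for large $m$.

For (b), take $t=e^{1+s}$. This is allowed because $s=\epsilon\coth\epsilon-\epsilon\ge1-\epsilon$, so $t\ge e^{9/5}>6$. The right side of (8) is then $(1-1/m)(B_\epsilon+\kappa_\epsilon)$. Let $m\to\infty$. Theorem 1(iii) supplies the matching upper bound. □

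**Remark 1** (A numerical instance)**.** Take $\epsilon=\ln2$, $t=6$, $w=1/8$, and $m=100$. The learner sets bit $\sigma(S)$ to one with probability $3/4$, and each other bit with probability $1/9$. Then $\tau=0.99\cdot\frac{23}{36}\ln24\approx2.010$ and $\Delta=0.99\cdot\frac5{18}\ln6\approx0.493$. The right side of (4) is $2\Delta+\frac43\ln2\approx1.910$.

*Proof of Proposition 2.* The case $\epsilon=0$ is Theorem 1(iii). For $\epsilon>0$, put $c':=2\epsilon(1-k^{-1})$ and $\lambda:=2\sinh\epsilon+2\epsilon/k$. Using $y\ln(x/y)\le x-y$ in the first line of (6) gives

$$
h(kx,y/k)-k\,h(x,y)\le c'(k+1)x+\lambda|x-y|.
$$

The same corner check therefore proves (5) with $c'$ in place of $c$ and with $\lambda|x-y|$ added on the right. Integrate, and apply Pinsker's inequality $\int|x-y|\le\sqrt{2KL(P\|Q)}$ (Cover & Thomas, 2006). Averaging as in part (iii) and using concavity of the square root, we obtain

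$$
\tau\le e^\epsilon\Delta+c'+\lambda\sqrt{\Delta/2}.
$$

Since $B_\epsilon-c'=2\epsilon/(k(k+1))$, inequality (4) follows whenever

$$
(k+1)\Big(1+\frac{k\sinh\epsilon}{\epsilon}\Big)\sqrt{\Delta/2}\le1.
$$

The coefficient of $\sqrt{\Delta/2}$ increases with $\epsilon$ and is less than $16$ at $\epsilon=1$. Finally, $\Delta\le1/128$ gives $\sqrt{\Delta/2}\le1/16$. □
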